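# The Cost of Remaining a Gaussian Mixture in Density Steering of Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-programming policy of Balci and Bakolas steers one Gaussian mixture to another and keeps the state a Gaussian mixture throughout. We ask what this property costs when all policies and all finite numbers of components are allowed. Our systems are noise-free and controllable, with $n$ states, $m$ independent inputs and invertible state matrices. Costs are measured above the unconstrained linear-quadratic optimum.

If $m=n$, the property does not raise the infimal cost. If $m<n$, then for every such system the best mixture-preserving cost can exceed the optimum by an arbitrarily large factor. It can also lie below the value of the linear program by an arbitrarily large factor. We give a semidefinite lower bound that becomes exact as common-covariance mixtures approach Gaussians. A Gaussian can be split into arbitrarily narrow components at arbitrarily small cost only if the normalized input subspaces turn through a total angle of at least $(n-m)\pi/2$. For $m=n-1$ this condition is also sufficient. For minimum-energy steering of time-invariant systems with an orthogonal state matrix, mixture-preserving policies come within a factor $1+O(1/N)$ of the optimum at horizon $N$, uniformly over mixtures whose components have bounded condition number.

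## I. Introduction

This paper concerns policies that steer a discrete-time linear system between two Gaussian mixtures while keeping the state a finite Gaussian mixture at every step. We call them *mixture-preserving*. Under such a policy, every intermediate density has a finite description.

Balci and Bakolas [1] construct one by drawing an initial and a terminal component at random and applying the covariance steering law for that pair. The best pairing solves a linear program (LP). This leaves open whether the LP policy is the best mixture-preserving policy, and how much of its suboptimality is forced by remaining a mixture.

Since Gaussian mixtures are dense, one might expect the requirement to be harmless. With fewer inputs than states it is not. One projection of the next state is beyond the reach of the current input, and a finite mixture determines its components. The projected components are therefore handed on exactly from each step to the next, which limits how quickly components can change shape.

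*Literature Review:* Linear-quadratic density steering reduces to quadratic optimal transport [2], [3]. In that reduction, the LP of [1] becomes the squared mixture distance of Chen, Georgiou and Tannenbaum [4]. Delon and Desolneux [5] show that this is the least transport cost when the *joint* law of the endpoints is a Gaussian mixture. We constrain only the law at each single time. Constrained versions of the LP policy appear in [6], [7].

In continuous time, averaging the component laws with posterior weights preserves the mixture [8]. For fully actuated continuous-time dynamics, Huang [9] shows that in the small-noise limit both the mixture construction and its average are optimal only when one affine map matches all components. The closest discrete-time work is by Rapakoulias, Liu and Tsiotras [10], who give a randomized Markov policy with the same state laws and the same cost as the LP policy. These papers analyze particular constructions. We know of no earlier result that separates the whole mixture-preserving class from the unrestricted optimum.

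*Main Contributions:* All results hold under Assumption 1, with costs measured as in Section II. First, we give a deterministic Markov policy that has the state laws of the LP policy and is strictly cheaper whenever the latter is not globally optimal (Theorem 1). Second, we bound the cost of all mixture-preserving policies from below by a semidefinite program (SDP) that is exact in a Gaussian limit (Theorem 2). Third, we characterize when a component can be split at vanishing cost. This gives an approximation guarantee when all components can be split near the ends of the horizon (Theorem 3), and an angle criterion that is exact for $m=n-1$ (Theorem 4). Finally, for $m<n$ we show that a Gaussian initial state and a two-component target already produce both unbounded ratios (Theorem 5).

## II. Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|v\|_S=(v^{\mathsf T}Sv)^{1/2}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The pseudoinverse of $B$ is $B^+$. The image of a law $\rho$ under a map $L$ is $L_\#\rho$. The quadratic Wasserstein distance is $W_2$ and relative entropy is $\mathrm{KL}$. A *mixture* is a finite Gaussian mixture.

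**Problem Setup and Formulation:** As in [1], the system and the cost are
$$
x_{k+1}=A_kx_k+B_ku_k,\qquad
\mathbb E\Big[\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2\Big], \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $R_k\succ0$ and $Q_k\succeq0$.

**Assumption 1.** The system is controllable over the horizon, every $A_k$ is invertible, and every $B_k$ has rank $m$.

We use a standard normal form. Complete the square in (1) using the Riccati matrices $P_k$. The cost becomes the unconstrained optimum, which depends only on the law of $x_0$, plus weighted squared deviations of the inputs from the unconstrained optimal feedback. We discard the first term, which is zero when all $Q_k=0$.

The closed-loop matrices $(I+B_kR_k^{-1}B_k^{\mathsf T}P_{k+1})^{-1}A_k$ are invertible. Take the weighted deviations as new inputs, pull the state back to time $0$ along the closed-loop flow, and normalize the Gramian. These changes of state are affine and invertible, so they preserve mixtures. Reusing the letters, we obtain
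$$
x_{k+1}=x_k+B_ku_k,\qquad \sum_{k=0}^{N-1}B_kB_k^{\mathsf T}=I,\qquad J=\sum_{k=0}^{N-1}\mathbb E|u_k|^2. \tag{2}
$$
We work in these coordinates unless stated otherwise. Let $G_{a,b}=\sum_{a\le k<b}B_kB_k^{\mathsf T}$, and let $\Pi_k$ be the orthogonal projector onto $(\operatorname{Im}B_k)^\perp$.

A *trajectory* is a sequence of square-integrable random vectors obeying (2). Since $G_{a,b}\preceq I$, every trajectory satisfies
$$
\mathbb E|x_b-x_a|^2\le\sum_{a\le k<b}\mathbb E|u_k|^2. \tag{3}
$$
The conditional laws of $u_k$ given $x_k$ form a randomized Markov policy with the same state laws and cost. Conversely, one-step couplings can be concatenated. The least cost of following given laws $\rho_0,\dots,\rho_N$ is therefore $\sum_kc_k(\rho_k,\rho_{k+1})$, where
$$
c_k(\rho,\rho')=\inf\big\{\mathbb E|B_k^+(x'-x)|^2:\ x\sim\rho,\ x'\sim\rho',\ \Pi_kx=\Pi_kx'\big\}.
$$
This function is symmetric and jointly convex. It is finite exactly when $\Pi_{k\#}\rho=\Pi_{k\#}\rho'$.

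**Problem 1 (Mixture-Preserving Steering).** Let $\rho_0=\sum_ip_i^0\mathcal N(\mu_i^0,\Sigma_i^0)$ and $\rho_N=\rho_d=\sum_jp_j^d\mathcal N(\mu_j^d,\Sigma_j^d)$ have positive definite component covariances. Find
$$
V_{\rm mix}=\inf\Big\{\sum_{k=0}^{N-1}c_k(\rho_k,\rho_{k+1}):\ \rho_1,\dots,\rho_{N-1}\text{ are mixtures}\Big\}.
$$

The number of intermediate components is unrestricted. Our lower bounds allow them to be singular and our constructions use only nonsingular ones, so the results hold under either convention.

Without the mixture requirement, the optimal cost is $V_{\rm opt}=W_2^2(\rho_0,\rho_d)$. The LP of [1] has the value
$$
V_{\rm LP}=\min_\lambda\sum_{i,j}\lambda_{ij}\,W_2^2\big(\mathcal N(\mu_i^0,\Sigma_i^0),\mathcal N(\mu_j^d,\Sigma_j^d)\big),
$$
where $\lambda$ ranges over couplings of the weights. Thus $V_{\rm opt}\le V_{\rm mix}\le V_{\rm LP}$.

We use three published facts about laws with finite second moments.

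- If $\rho$ has a density, the quadratic optimal coupling of $\rho$ and $\rho'$ is unique. It is induced by the $\rho$-almost everywhere unique gradient of a convex function that pushes $\rho$ to $\rho'$ [11], [12].
- Optimal couplings can be chosen measurably in a parameter [12, Cor. 5.22].
- If $\gamma$ is Gaussian with covariance $\preceq\sigma I$, then $W_2^2(\rho,\gamma)\le2\sigma\,\mathrm{KL}(\rho|\gamma)$ (Talagrand's inequality [13]).

## III. One-Step Steering of Gaussian Mixtures

The obstruction is carried by the *within-component covariance*
$$
E(\rho)=\sum_ip_i\Sigma_i\qquad\text{of a mixture}\qquad\rho=\sum_ip_i\mathcal N(\mu_i,\Sigma_i).
$$

**Proposition 1.** The matrix $E(\rho)$ depends only on the law $\rho$, and $0\preceq E(\rho)\preceq\operatorname{Cov}(\rho)$. If $\rho,\rho'$ are mixtures with $c_k(\rho,\rho')<\infty$, then $\Pi_k\big(E(\rho')-E(\rho)\big)\Pi_k=0$.

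*Proof.* The characteristic functions of distinct Gaussians, singular or not, are exponentials of distinct polynomials that vanish at the origin. They are therefore linearly independent, so a mixture determines its distinct components and their weights (cf. [14], [5]). The inequalities follow from the law of total covariance. For the last claim, apply $E(\cdot)$ to both sides of $\Pi_{k\#}\rho=\Pi_{k\#}\rho'$. ∎

In the other direction, the state need not follow the components. Components may change substantially at little cost, provided that the total density stays near a cheap Gaussian motion.

**Proposition 2.** Let $(X,X')$ be jointly Gaussian with $\Pi_kX=\Pi_kX'$. Suppose that its marginals $\gamma,\gamma'$ are nonsingular with covariances $\preceq\sigma I$. Define the quadratic polynomial
$$
q(w)=\mathbb E\big[\,|B_k^+(X'-X)|^2\ \big|\ \Pi_kX=w\big].
$$
If $\Pi_{k\#}\rho=\Pi_{k\#}\rho'=\nu$, then
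$$
c_k(\rho,\rho')^{1/2}\le\Big(\int q\,d\nu\Big)^{1/2}+\sqrt{2\sigma}\,\|B_k^+\|\Big(\mathrm{KL}(\rho|\gamma)^{1/2}+\mathrm{KL}(\rho'|\gamma')^{1/2}\Big).
$$

*Proof.* Let a subscript $w$ denote conditioning on the fiber $w+\operatorname{Im}B_k$. The Gaussian $\gamma_w$ has covariance $\preceq\sigma I$. Talagrand's inequality and the chain rule for relative entropy give
$$
\int W_2^2(\rho_w,\gamma_w)\,d\nu\le2\sigma\int\mathrm{KL}(\rho_w|\gamma_w)\,d\nu\le2\sigma\,\mathrm{KL}(\rho|\gamma),
$$
and likewise for $\rho'$.

Draw $w\sim\nu$, and then draw $(Y,Y')$ from the conditional law of $(X,X')$ given $w$. Couple $Y$ optimally to $x\sim\rho_w$, and $Y'$ optimally to $x'\sim\rho'_w$. All four points lie on one fiber, so $(x,x')$ is admissible for $c_k$. The triangle inequality in $L^2$ gives the bound. ∎

Transport along fibers also improves the LP policy itself. The maps involved are conditional Brenier maps, as in [15].

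**Theorem 1.**

(a) There is a deterministic Markov policy that has the same state law as the LP policy at every time. Its cost is strictly below $V_{\rm LP}$ unless $V_{\rm LP}=V_{\rm opt}$.

(b) If $m=n$, then $V_{\rm mix}=V_{\rm opt}$.

*Proof.* (a) Given the pair $(i,j)$, the LP trajectory is
$$
x_k=x_0+G\,(T_{ij}(x_0)-x_0),\qquad G=G_{0,k},
$$
where $T_{ij}$ is the optimal affine map between the two components. Its linear part $H$ is positive definite. Since $0\preceq G\preceq I$,
$$
\det\big(I+G(H-I)\big)=\det\big(I-G+G^{1/2}HG^{1/2}\big)>0. \tag{4}
$$
Hence every state law $\rho_k$ of the LP policy has nonsingular components.

Parametrize each fiber of $\Pi_k$ by $\xi=B_k^+x$. The cost on a fiber is $|\xi'-\xi|^2$, and the conditional law of $\rho_k$ has a density. By Brenier's theorem and measurable selection, $c_k(\rho_k,\rho_{k+1})$ is attained by a unique coupling, under which $x_{k+1}$ is a function of $x_k$. These functions define the policy, and its cost is at most $V_{\rm LP}$.

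If equality holds, the LP policy uses the same coupling at every step, so its terminal state is a function of $x_0$. Given $x_0$, however, that state equals $T_{ij}(x_0)$ with positive probability whenever $\lambda_{ij}>0$. All these maps must therefore coincide. The common map is the gradient of a convex function and pushes $\rho_0$ to $\rho_d$. Thus $V_{\rm LP}=V_{\rm opt}$.

(b) Here every $\Pi_k$ is zero, so any square-integrable sequence is a trajectory. Replace each intermediate state of an optimal trajectory by a finite-valued $L^2$ approximation plus small independent Gaussian noise. The cost converges to $V_{\rm opt}$. ∎

**Remark 1.** For $m=1$, the policy in (a) is
$$
u_k=F_{k+1}^{-1}\big(F_k(\xi\mid w)\mid w\big)-\xi,\qquad \xi=B_k^+x_k,\quad w=\Pi_kx_k.
$$
Here $F_k$ and $F_{k+1}$ are the conditional distribution functions of $B_k^+x$ given $\Pi_kx$ under $\rho_k$ and $\rho_{k+1}$. Both belong to explicit scalar mixtures.

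## IV. Reduction to a Semidefinite Program

### A. Mixture Flows with Prescribed Covariances

Consider the constraints
$$
M_k=\begin{bmatrix}\Sigma_k&Y_k\\Y_k^{\mathsf T}&U_k\end{bmatrix}\succeq0,\qquad
\Sigma_{k+1}=[\,I\ \ B_k\,]\,M_k\,[\,I\ \ B_k\,]^{\mathsf T}, \tag{5}
$$
$$
0\preceq E_k\preceq\Sigma_k,\qquad \Pi_k(E_{k+1}-E_k)\Pi_k=0. \tag{6}
$$
The constraints (5) are those of ordinary covariance steering [16], [17], and (6) comes from Proposition 1. Since $\Pi_kB_k=0$, the matrices $D_k=\Sigma_k-E_k$ satisfy
$$
0\preceq D_k\preceq\Sigma_k,\qquad \Pi_k(D_{k+1}-D_k)\Pi_k=0. \tag{7}
$$
The next result shows that, in the limit, the motion of $E_k$ requires no input of its own.

**Proposition 3.** Suppose that (5) and (6) hold on a time interval, with every $E_k\succ0$. Let $\mu_{k+1}=\mu_k+B_k\bar u_k$ be deterministic. Then there is a trajectory with $Z_k\sim\mathcal N(\mu_k,D_k)$. If finite-valued trajectories $z^\ell$ converge to $Z$ in $L^2$, the mixtures
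$$
\rho_k^\ell=\mathcal N(0,E_k)*\operatorname{law}(z_k^\ell)
$$
satisfy $\limsup_\ell c_k(\rho_k^\ell,\rho_{k+1}^\ell)\le|\bar u_k|^2+\operatorname{tr}U_k$.

*Proof.* By (7), the laws $\mathcal N(\mu_k,D_k)$ and $\mathcal N(\mu_{k+1},D_{k+1})$ have the same image under $\Pi_k$. Hence $Z$ exists. The same equality of images holds for $\rho_k^\ell$ and $\rho_{k+1}^\ell$, by (6) and $\Pi_kz_k^\ell=\Pi_kz_{k+1}^\ell$.

Joint convexity of relative entropy gives
$$
\mathrm{KL}\big(\rho_k^\ell\,\big|\,\mathcal N(\mu_k,\Sigma_k)\big)\le\tfrac12\,\mathbb E\|z_k^\ell-Z_k\|_{E_k^{-1}}^2\longrightarrow0.
$$
Apply Proposition 2 to $(X,X+B_ku)$, where $(X,u)$ is Gaussian with mean $(\mu_k,\bar u_k)$ and covariance $M_k$. The first two moments of $\rho_k^\ell$ converge to those of $X$. The integral of $q$ therefore converges to $\mathbb E|u|^2$. ∎

### B. Reduction to SDP

Given means $\mu_0,\mu_d$ and matrices $0\prec E_0\preceq\Sigma_0$ and $0\prec E_d\preceq\Sigma_d$, define
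$$
V_{\rm SDP}=|\mu_d-\mu_0|^2+\min\Big\{\sum_k\operatorname{tr}U_k:\ (5),\ (6),\ \Sigma_N=\Sigma_d,\ E_N=E_d\Big\}. \tag{8}
$$

There is a feasible point with every $E_k\succ0$. To find one, take the optimal trajectory from $\mathcal N(0,E_0)$ to $\mathcal N(0,E_d)$. Its covariances $E_k$ are nonsingular by (4). Add an independent trajectory from $\mathcal N(0,\Sigma_0-E_0)$ to $\mathcal N(0,\Sigma_d-E_d)$, and let $M_k$ be the state-input covariance of the sum.

Bounds on $\Sigma_0$ and on the objective bound all the variables. Hence the minimum is attained and is lower semicontinuous in the data.

**Theorem 2.**

(a) For all data of Problem 1, $V_{\rm mix}\ge V_{\rm SDP}$, where (8) is formed from the means, covariances and within-component covariances of $\rho_0$ and $\rho_d$.

(b) Fix data for (8). Let $\alpha^\ell$ and $\beta^\ell$ be finitely supported laws converging in $W_2$ to $\mathcal N(\mu_0,\Sigma_0-E_0)$ and $\mathcal N(\mu_d,\Sigma_d-E_d)$. Then
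$$
V_{\rm mix}\big(\mathcal N(0,E_0)*\alpha^\ell,\ \mathcal N(0,E_d)*\beta^\ell\big)\longrightarrow V_{\rm SDP}.
$$

*Proof.* (a) Given a mixture-preserving trajectory, set $M_k=\operatorname{Cov}(x_k,u_k)$ and $E_k=E(\rho_k)$. This point is feasible by Proposition 1. Applying (3) to the means gives $\sum_k|\mathbb Eu_k|^2\ge|\mu_d-\mu_0|^2$.

(b) The lower limit follows from (a) and lower semicontinuity.

For the upper limit, choose a nearly optimal feasible point with every $E_k\succ0$. A convex combination of a minimizer and the point constructed above will do. Set $\bar u_k=B_k^{\mathsf T}(\mu_d-\mu_0)$, so that $\sum_k|\bar u_k|^2=|\mu_d-\mu_0|^2$. Let $Z$ be given by Proposition 3.

On an enlarged probability space, choose $z_0^\ell\sim\alpha^\ell$ and $y^\ell\sim\beta^\ell$ converging in $L^2$ to $Z_0$ and $Z_N$. Choose finite-valued $v_k^\ell$ converging in $L^2$ to the inputs of $Z$. The residual
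$$
r^\ell=y^\ell-z_0^\ell-\sum_kB_kv_k^\ell
$$
is finite-valued and tends to zero in $L^2$. The inputs $v_k^\ell+B_k^{\mathsf T}r^\ell$ thus give a finite-valued trajectory from $z_0^\ell$ to $y^\ell$ that converges to $Z$. Proposition 3 completes the proof. ∎

**Remark 2.** The laws $\alpha^\ell,\beta^\ell$ can be chosen to have exactly the limiting means and covariances, for example as affine images of binomial vectors. So (8) is the best lower bound that depends only on its six data. Deleting (6) leaves Gelbrich's bound for $W_2^2$ [18].

## V. Splitting a Gaussian Component

### A. Dissolution

We say that $\Sigma\succ0$ *dissolves on* $[s,t]$ if there are matrices $E_s,\dots,E_t$ with
$$
E_s=\Sigma,\qquad E_t=0,\qquad 0\preceq E_k\preceq\Sigma,\qquad \Pi_k(E_{k+1}-E_k)\Pi_k=0. \tag{9}
$$
This is a semidefinite feasibility problem. The property is unchanged by a fixed linear change of state coordinates, and it persists when the interval is enlarged. Replacing $E_k$ by $\Sigma-E_k$ exchanges the roles of $s$ and $t$.

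**Theorem 3.**

(a) The matrix $\Sigma$ fails to dissolve on $[0,N]$ if and only if there is $c>0$ such that
$$
V_{\rm mix}\big(\mathcal N(0,\Sigma),\rho_d\big)\ge c\quad\text{for every target with }E(\rho_d)\preceq cI.
$$

(b) Let $a<b$ and $G_{a,b}\succ0$. If every $\Sigma_i^0$ dissolves on $[0,a]$ and every $\Sigma_j^d$ dissolves on $[b,N]$, then
$$
V_{\rm mix}\le\frac{V_{\rm opt}}{\lambda_{\min}(G_{a,b})}.
$$

The targets in (a) come arbitrarily close to $\mathcal N(0,\Sigma)$ in $W_2$. Failure to dissolve thus makes $V_{\rm mix}/V_{\rm opt}$ unbounded. The factor in (b) does not depend on the means, the weights or the numbers of components.

*Proof.* Suppose that $\Sigma$ dissolves on $[s,t]$, and let $0<\eta<1$. Apply Proposition 3 with $\Sigma_k=\Sigma$, $Y_k=0$, $U_k=0$, a constant mean $\mu$, and the matrices $(1-\eta)E_k+\eta\Sigma$. Then $Z_s=\mu$ is deterministic, and rounding the inputs of $Z$ gives finite-valued approximations with the same starting point. We obtain:

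> (∗) At cost less than $\eta$, one can pass through mixtures from $\mathcal N(\mu,\Sigma)$ at time $s$ to a mixture at time $t$ whose components all have covariance $\eta\Sigma$.

Since $c_k$ is symmetric, (∗) also holds with $s$ and $t$ exchanged.

(a) If $\Sigma$ dissolves, (∗) shows that no such $c$ exists. Conversely, suppose that no such $c$ exists. Theorem 2(a) then gives solutions of (5) and (6) with $\Sigma_0=E_0=\Sigma$, $E_N\to0$ and $\sum_k\operatorname{tr}U_k\to0$. A limit point has $U_k=0$, hence $Y_k=0$ and $\Sigma_k=\Sigma$. It therefore satisfies (9).

(b) Apply (∗) to each component and use convexity of $c_k$. This joins $\rho_0$ to a mixture $\rho_a$, and a mixture $\rho_b$ to $\rho_d$, each at cost less than $\eta$. All components of $\rho_a$ and $\rho_b$ have covariance $O(\eta)$.

Let $\alpha$ and $\beta$ be the weighted laws of their component means. By (3), $W_2(\alpha,\rho_0)$ and $W_2(\beta,\rho_d)$ are $O(\sqrt\eta)$. Pair the components by an optimal coupling of $\alpha$ and $\beta$, and steer each pair optimally on $[a,b]$. The state remains a mixture.

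The least energy from $x$ to $y$ on $[a,b]$ is $\|y-x\|^2_{G_{a,b}^{-1}}$. This phase therefore costs at most
$$
\frac{W_2^2(\alpha,\beta)+O(\eta)}{\lambda_{\min}(G_{a,b})}.
$$
Let $\eta\to0$. ∎

### B. The Angle Criterion

Let $\theta_k$ be the sum of the principal angles between $\Sigma^{-1/2}\operatorname{Im}B_k$ and $\Sigma^{-1/2}\operatorname{Im}B_{k+1}$.

**Theorem 4.** Let $m<n$. If $\Sigma$ dissolves on $[s,t]$, then
$$
\sum_{k=s}^{t-2}\theta_k\ \ge\ (n-m)\frac\pi2. \tag{10}
$$
If $m=n-1$, then (10) is also sufficient.

*Proof.* Change coordinates so that $\Sigma=I$, and put $L_k=(\operatorname{Im}B_k)^\perp$. Orthogonal complements have the same nonzero principal angles, so the angles between $L_k$ and $L_{k+1}$ sum to $\theta_k$.

For $0\preceq E\preceq I$ and a subspace $L$ with orthonormal basis matrix $F$, define
$$
\Psi(E,L)=\operatorname{tr}\arccos\big((F^{\mathsf T}EF)^{1/2}\big).
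$$
We claim that
$$
|\Psi(E,L_{k+1})-\Psi(E,L_k)|\le\theta_k. \tag{11}
$$
This is a form of the triangle inequality for principal angles [19], [20], and we include a direct proof.

By continuity we may assume $0\prec E\prec I$. Rotating principal vectors gives orthonormal bases $F(\tau)$, $0\le\tau\le1$, that join $L_k$ to $L_{k+1}$ with $F^{\mathsf T}\dot F=0$ and $\|\dot F\|_*=\theta_k$. Put $H=F^{\mathsf T}EF$ and $X=F^{\mathsf T}E(I-FF^{\mathsf T})$. Then
$$
\dot H=X\dot F+(X\dot F)^{\mathsf T},\qquad XX^{\mathsf T}=F^{\mathsf T}E^2F-H^2\preceq H-H^2.
$$
Hence $\|(H-H^2)^{-1/2}X\|\le1$. The derivative of $\arccos\sqrt h$ is $-\tfrac12(h-h^2)^{-1/2}$, so
$$
|\dot\Psi|=\big|\operatorname{tr}\big((H-H^2)^{-1/2}X\dot F\big)\big|\le\|\dot F\|_*.
$$
This proves (11).

Along a solution of (9) we have $\Psi(E_k,L_k)=\Psi(E_{k+1},L_k)$. At the ends, $\Psi(E_s,L_s)=0$ and $\Psi(E_t,L_{t-1})=(n-m)\pi/2$. Summing (11) with $E=E_{k+1}$ gives (10).

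Now let $m=n-1$ and assume (10). Choose unit vectors $\omega_k$ spanning $L_k$, with signs such that $\omega_k$ and $\omega_{k+1}$ make the angle $\theta_k$. Set
$$
\psi_s=0,\qquad\psi_{k+1}=\min(\psi_k+\theta_k,\ \pi/2),
$$
so that $\psi_{t-1}=\pi/2$. For $s\le k\le t-2$, choose $v_k$ in a plane containing $\omega_k$ and $\omega_{k+1}$ as follows.

- If $\psi_k+\theta_k\le\pi/2$, take the unit vector at angle $\psi_k$ from $\omega_k$, on the side away from $\omega_{k+1}$.
- Otherwise, take $v_k\perp\omega_{k+1}$ of length $\cos\psi_k/\sin\theta_k\le1$.

In both cases $|v_k^{\mathsf T}\omega_k|=\cos\psi_k$ and $|v_k^{\mathsf T}\omega_{k+1}|=\cos\psi_{k+1}$. The matrices $E_s=I$, $E_{k+1}=v_kv_k^{\mathsf T}$ and $E_t=0$ then satisfy (9). ∎

Persistent turning gives dissolution for any number of inputs.

**Corollary 1.** In the original system (1), let $A,B,R$ be constant, with $A$ orthogonal and $(A,B)$ controllable, and let $Q_k=0$. For every $\kappa\ge1$ there is $C=C(A,B,R,\kappa)$ such that
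$$
V_{\rm mix}\le\frac{N}{N-C}\,V_{\rm opt}
$$
for all $N>C$ and all pairs of mixtures whose component covariances have condition number at most $\kappa$ in the original coordinates.

*Proof.* Before the Gramian is normalized, the input matrices are $B_k=A^{-k-1}BR^{-1/2}$. The pulled-back component covariances still have condition number at most $\kappa$. All Gramians $G_{j,j+n}$ are orthogonally similar and nonsingular.

Whiten one component and rescale the inputs. Then $\|B_k\|\le1$ and $G_{j,j+n}\succeq gI$, with $g>0$ depending only on $A,B,R,\kappa$. It suffices to construct contractions $\Phi_k$ that run from $I$ to $0$ and satisfy $\Pi_k\Phi_{k+1}=\Pi_k\Phi_k$, since $E_k=\Phi_k\Phi_k^{\mathsf T}$ then solves (9).

Begin with the Kaczmarz iteration $\Phi_{k+1}=\Pi_k\Phi_k$, to which we apply the usual persistent-excitation estimate. For $v_k=\Phi_kv$ and $d_k=|v_k-v_{k+1}|$, we have $|v_k|^2-|v_{k+1}|^2=d_k^2$ and $|B_k^{\mathsf T}v_k|\le d_k$. Thus $|B_k^{\mathsf T}v_j|\le d_j+\dots+d_k$ for $k\ge j$. Summing squares over $n$ steps gives
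$$
g|v_j|^2\le n^2\big(|v_j|^2-|v_{j+n}|^2\big).
$$
After a number of steps depending only on $g$ and $n$, we reach $\|\Phi_j\|\le g/n$. Finish with
$$
\Phi_k=G_{k,j+n}\,G_{j,j+n}^{-1}\,\Phi_j,\qquad j\le k\le j+n.
$$
These matrices are contractions, their increments have range in $\operatorname{Im}B_k$, and the last one is zero.

Every component therefore dissolves on every interval of some fixed length $\tau$. Before normalization, $\lambda_{\min}(G_{0,N})$ grows linearly in $N$, while the first and last $\tau$ steps contribute a bounded matrix. After normalization, $\lambda_{\min}(G_{\tau,N-\tau})\ge1-C/N$. Apply Theorem 3(b). ∎

### C. Unbounded Gaps with Two Components

Let $m<n$, and fix a unit vector $e$ lying in none of the subspaces $\operatorname{Im}B_k$. For $0<\varepsilon\le1$, put
$$
\Sigma=ee^{\mathsf T}+\varepsilon^2(I-ee^{\mathsf T}),\qquad
\rho^z=\tfrac12\mathcal N(z,\Sigma-zz^{\mathsf T})+\tfrac12\mathcal N(-z,\Sigma-zz^{\mathsf T}).
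$$

**Theorem 5.** Let $\rho_0=\mathcal N(0,\Sigma)$ and $\rho_d=\rho^{\delta e}$, with $0<\delta\le1/2$. There is $C\ge1$, depending only on the system (2) and on $e$, such that:

(a) $V_{\rm opt}\le C\delta^8$ and $\delta^2\le V_{\rm LP}\le2\delta^2$.

(b) If $\varepsilon\ge2\delta$, then $V_{\rm mix}\le C(\delta/\varepsilon)^8$. Two components at each time suffice for this bound.

(c) If $\varepsilon\le\delta/C$, then $V_{\rm mix}\ge\delta^2/C^2$.

Consequently, for every system satisfying Assumption 1 with $m<n$,
$$
\sup_{\rho_0,\rho_d}\frac{V_{\rm mix}}{V_{\rm opt}}=\infty
\qquad\text{and}\qquad
\sup_{\rho_0,\rho_d}\frac{V_{\rm LP}}{V_{\rm mix}}=\infty,
$$
where the suprema are over distinct endpoint laws.

*Proof.* Let $a=\|z\|_{\Sigma^{-1}}\le1/2$. After whitening, $\rho^z$ differs from $\rho_0$ in only one coordinate. There it is $\frac12\mathcal N(a,1-a^2)+\frac12\mathcal N(-a,1-a^2)$. Gaussian integration gives
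$$
\int\Big(\frac{d\rho^z}{d\rho_0}\Big)^2d\rho_0
=\frac{\exp\big(-a^4/(1-a^4)\big)}{\sqrt{1-a^4}}\,\cosh\frac{a^2}{1-a^4}
=1+\frac{a^8}{6}+O(a^{12}).
$$
Relative entropy is at most the logarithm of this integral. Hence, with an absolute constant $C_0$,
$$
\mathrm{KL}(\rho^z|\rho_0)\le C_0a^8. \tag{12}
$$

(a) For $z=\delta e$ we have $a=\delta$, so (12) and Talagrand's inequality bound $V_{\rm opt}$. The component covariances commute with $\Sigma$, which gives $V_{\rm LP}=\delta^2+(1-\sqrt{1-\delta^2})^2$.

(b) Take $\rho_k=\rho^{z_k}$ with $z_k=\delta G_{0,k}e$. Then $z_0=0$, $z_N=\delta e$ and $\|z_k\|_{\Sigma^{-1}}\le\delta/\varepsilon\le1/2$. Since $\Pi_kz_k=\Pi_kz_{k+1}$, consecutive laws have the same image under $\Pi_k$. Apply Proposition 2 with $X=X'\sim\rho_0$, and use (12).

(c) Consider a mixture-preserving trajectory of cost $J$, and let $D_k=\operatorname{Cov}(\rho_k)-E(\rho_k)$. Then $D_0=0$ and $D_N=\delta^2ee^{\mathsf T}$. Write
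$$
\frac{\Pi_ke}{|\Pi_ke|^2}=e+h_k,\qquad h_k\perp e.
$$
By (7), $\|e+h_k\|_{D_{k+1}}=\|e+h_k\|_{D_k}$. For every $h\perp e$ and every time $j$, (3) gives
$$
\|h\|_{D_j}\le\operatorname{Var}(h^{\mathsf T}x_j)^{1/2}\le|h|\,(\varepsilon+\sqrt J).
$$
Therefore
$$
\|e\|_{D_{k+1}}\le\|e\|_{D_k}+2|h_k|\,(\varepsilon+\sqrt J).
$$
Summing yields $\delta\le2(\varepsilon+\sqrt J)\sum_k|h_k|$. If $C\ge4\sum_k|h_k|$ and $\varepsilon\le\delta/C$, then $\sqrt J\ge\delta/C$.

Finally, let $\delta\to0$, first with $\varepsilon=\delta/C$ and then with $\varepsilon=1$. The respective ratios grow at least as fast as a constant times $\delta^{-6}$. ∎

## VI. Examples

Both examples are exact calculations for minimum-energy steering, with $Q_k=0$, $R_k=1$ and $B=[1,\,0]^{\mathsf T}$. Covariances refer to the original coordinates.

### A. A Planar System That Does Not Turn Far Enough

Take the state matrix of the first experiment in [1],
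$$
A=\begin{bmatrix}0.9&-0.1\\-0.1&0.8\end{bmatrix},
$$
and let $\Sigma=I$. The slopes of the directions $A^{-k-1}B$ start at $1/8$ and obey $s\mapsto(1+9s)/(8+s)$. They increase to $(1+\sqrt5)/2$. For every horizon,
$$
\sum_k\theta_k<\arctan\frac{1+\sqrt5}{2}-\arctan\frac18\approx51.2^\circ.
$$
By Theorem 4, $\Sigma$ never dissolves. By Theorem 3(a), for each $N\ge2$ there are targets that can be reached from $\mathcal N(0,I)$ with arbitrarily little energy, while every mixture-preserving policy must spend a fixed positive amount.

### B. A Sampled Oscillator

Let $A$ be the rotation by $\pi/4$, and let all components be isotropic. Every $\theta_k$ equals $\pi/4$, so a component dissolves in three steps but not in two.

At $N=2$, the ratio $V_{\rm mix}/V_{\rm opt}$ is therefore unbounded on this class. Any four consecutive steps have Gramian $2I$ before normalization. If $N\ge12$ is a multiple of four, Theorem 3(b) gives
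$$
V_{\rm mix}\le\frac{N}{N-8}\,V_{\rm opt}
$$
for every pair of mixtures in the class.

## VII. Conclusion

Under Assumption 1, remaining a Gaussian mixture leaves the infimal cost unchanged for all endpoint mixtures exactly when the system is fully actuated. With fewer inputs, the best mixture-preserving cost can differ by unbounded factors from both the optimal cost and the LP value. A semidefinite condition decides whether a component can be split at vanishing cost. With one missing input, this condition says that the normalized input subspace turns through a right angle.

We have not bounded the number of intermediate components needed in Theorems 2 and 3. A closed form for the dissolution condition when $n-m\ge2$ also remains open.
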